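# Separating Skill from Luck in Superhuman Imitation: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Superhuman imitation asks for a policy whose $K$ expected cost features Pareto dominate those of as many demonstrators as possible. When dynamics or demonstrators are stochastic, these expectations are hidden, and a good trajectory may reflect luck rather than skill. We determine how many trajectories each of $N$ demonstrators must supply, in the worst case over known decision processes with features in $[0,1]$. The learner must dominate, to within a small constant, as large a fraction of the population as any policy dominates by a margin $\beta$. For $K$ above a universal constant and $N$ at least a constant multiple of $K$, the answer is

$$\min\left\{\frac1{\beta^2},\ \max\left\{\frac{K^{1/4}}{\beta},\ \frac{\sqrt K}{\beta^2\log N}\right\}\right\},$$

up to factors polylogarithmic in $K/\beta$. We assume no noise model, allow arbitrary correlations between features, and do not require that any policy dominate everyone. With unlimited demonstrators, the dependence on the number of features is therefore a **fourth root**, until $K$ reaches $\beta^{-4}$. We also determine the tradeoff when the learner may fail a prescribed factor more often than the best policy. The results are statistical; we do not claim computational efficiency.

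## 1. Introduction

Ziebart et al. (2022) proposed judging an imitator by its **superhuman percentile**, the fraction of human behavior that it Pareto dominates in a set of cost features. Dominance makes the imitator at least as good as a demonstrator under that demonstrator's own nonnegative cost weights, whatever they are. Their analysis concerns deterministic decision processes. For stochastic ones, they compare the expected features of policies and suggest averaging repeated trajectories from each demonstrator. Their Appendix B leaves open what to do when only a few such trajectories are available.

The difficulty appears with a single feature. In one population, every demonstrator fails a task half of the time. In another, half always succeed and half always fail. One trajectory per person looks the same in both. Yet a policy with failure probability $0.4$ outperforms everyone in the first population and only half of the second.

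Averaging resolves this to precision $\beta$ using about $\beta^{-2}\log K$ trajectories per person. However, the percentile is a property of the population, and optimizing it need not require evaluating any individual. We ask how far additional demonstrators can substitute for repeated demonstrations.

We answer this question up to logarithmic factors, for known decision processes with bounded features and sufficiently large $K$. Once $N$ is at least a constant multiple of $K$, having $m$ trajectories from each of $N$ demonstrators is worth

$$m\cdot\max\left\{1,\ \frac{\min\{m,\log N\}}{\sqrt K}\right\}$$

trajectories per person. In the worst case, a learner can compete with the best policy at margin $\beta$ when this quantity exceeds $\beta^{-2}$ by a polylogarithmic factor, and cannot when it falls short by such a factor.

The positive result estimates the outcome of an experiment in which every demonstrator is observed many more times than they actually were. The negative result constructs two populations that the data cannot distinguish. Each admits a 99%-superhuman policy, but no policy is more than 60% superhuman on both.

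## 2. Problem Formulation & Related Work

### 2.1. Imitation Learning Task

The learner knows a decision process whose trajectories $\xi$ have cost features $\mathbf f(\xi)\in[0,1]^K$. Policies may be randomized and history dependent, and $\mathbf f(\pi)\triangleq\mathbb E_{\xi\sim\pi}[\mathbf f(\xi)]$. A **population** $\mu$ is an arbitrary distribution over policies. The data consist of $m$ independent trajectories from each of $N$ independent demonstrators $\tilde\pi\sim\mu$, grouped by demonstrator.

Write $\theta=\mathbf f(\tilde\pi)$. For a feature vector $z$ and a margin $\beta\ge0$, define

$$\operatorname{err}_\beta(z)\triangleq \mathbb P_\mu(z+\beta\mathbf 1\not\preceq\theta)=\mathbb P_\mu(\exists k:\theta_k<z_k+\beta),$$

and let $\operatorname{err}_\beta(\pi)=\operatorname{err}_\beta(\mathbf f(\pi))$. The superhuman percentile of $\pi$ is $1-\operatorname{err}_0(\pi)$.

**Definition 1 (Competitive learner).** *A learner with output $\hat\pi$ is **$(A,\beta,\varepsilon)$-competitive** if, for every population,*

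$$\mathbb E[\operatorname{err}_0(\hat\pi)]\le A\,\inf_\pi\operatorname{err}_\beta(\pi)+\varepsilon.$$

The main case is $A=1$. Logarithms are natural unless marked, and $\|\cdot\|_1$ denotes the total absolute mass of a signed measure.

### 2.2. Subdominance & Outperformance Methods

Syed & Schapire (2008) seek to outperform average demonstrated features. Ziebart et al. (2022) instead target individual demonstrations by minimizing a hinge loss called the subdominance. Shah et al. (2025) optimize that loss with policy gradients, with guarantees stated for sampled trajectories. Kitaoka (2026) proves generalization bounds for outperforming observed decisions, and Sheebaelhamd et al. (2026) obtain minimax rates for reaching a Pareto front from several experts' data. Our target is dominance over the unobserved expected features of a new demonstrator.

### 2.3. Populations of Parameters

With one binary feature, our data follow a binomial mixture. Tian et al. (2017) and Vinayak et al. (2019) establish Wasserstein rates $1/m$ and $1/\sqrt{m\log N}$ for its mixing distribution in the small and intermediate ranges of $m$. Tian et al. also treat conditionally independent coordinates. Brennan et al. (2020) estimate the mass above a scalar threshold, and Lee & Kennedy (2026) obtain minimax rates for smooth scalar mixing densities.

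These are the closest statistical results. They do not determine the cost of comparing $K$ dependent features simultaneously. Handling features separately and adding their errors can count each undominated demonstrator $K$ times, which corresponds to $A=K$.

### 2.4. Polynomial Approximation

Failure of dominance is an OR of $K$ threshold conditions. Composing an approximating polynomial for OR (Nisan & Szegedy, 1994) with one for a threshold gives degree about $\sqrt K/\beta$.

Our improvement follows a plan that Sherstov (2018) used to obtain a fourth root for the surjectivity function: expand the outer polynomial, then approximate each term with exponentially small error. His terms are conjunctions. Ours involve overlapping, arbitrarily correlated sums, and Lemma 7 supplies the required approximation together with a bounded estimator. That lemma is related in purpose to sample-size extrapolation (Good & Toulmin, 1956; Orlitsky et al., 2016).

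Our lower bound uses square-spaced interpolation nodes (Špalek, 2008) and a probabilistic form of dual block composition. Bun et al. (2018) use that composition method in their lower bound for surjectivity.

## 3. Imitation from Few Trajectories

We first identify what one trajectory per demonstrator certifies (§3.1). We then state the main bounds (§3.2) and describe the learner (§3.3). Proofs are in Appendix A.

### 3.1. Single Trajectories & Subdominance

When $m=1$, the data reveal only the pooled trajectory distribution $\bar P$. In this case the max-aggregated subdominance of Ziebart et al. has an exact interpretation.

**Theorem 2.** *Suppose there are finitely many trajectories. For every $z$ and every population with pooled distribution $\bar P$,*

$$\mathbb P_\mu(\exists k:\theta_k\le z_k)\le\min_{\alpha\succeq0}\ \mathbb E_{\xi\sim\bar P}\max_k\big[\alpha_k(z_k-f_k(\xi))+1\big]_+.$$

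*If the initial state and dynamics are deterministic, some population with pooled distribution $\bar P$ attains equality.*

For $K=1$, the right side is a buffered probability of exceedance (Mafusalov & Uryasev, 2018), and the splitting argument is familiar from Bayesian persuasion (Kamenica & Gentzkow, 2011). A better guarantee in general must use repeated trajectories.

### 3.2. Effective Sample Size & Main Bounds

**Definition 3 (Effective sample size).** *For $1\le A\le K$, let*

$$m_{\rm eff}\triangleq m\cdot\max\left\{1,\ \sqrt{A/K}\,\min\{m,\log N\}\right\}.$$

**Theorem 4 (Upper bound).** *There is a universal constant $C$ with the following property. Let $1\le A\le K$ and $\beta,\varepsilon\in(0,1/2]$. If*

$$N\ge\frac{CK}{\varepsilon^2}\qquad\text{and}\qquad m_{\rm eff}\ge\frac{C}{\beta^2}\log^5\frac{K}{\beta\varepsilon},$$

*then every known decision process with features in $[0,1]^K$ admits an $(A,\beta,\varepsilon)$-competitive learner.*

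**Theorem 5 (Lower bound).** *There are universal constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, $1\le A\le K$, $\beta>0$ and $m,N\ge1$. If*

$$m_{\rm eff}\le\frac{c}{\beta^2\log^4K},$$

*then there are a one-step decision process with features in $[0,1]^K$ and two populations such that:*

1. *each population admits a policy with $\operatorname{err}_\beta\le1/(100A)$;*
2. *every policy has $\operatorname{err}_0\ge0.4$ on average over the two populations;*
3. *every learner has $\mathbb E[\operatorname{err}_0(\hat\pi)]\ge1/3$ on at least one of them.*

*If $N\ge e^m$, the two populations generate identically distributed data.*

For any fixed $m$, Theorem 5 applies when $\beta$ is small enough. The margin therefore cannot be removed from Definition 1.

**Corollary 6 (Fourth-root law).** *Fix $\varepsilon\in(0,1/4]$. Let $K\ge K_0$, $1\le A\le K$, $\beta\in(0,1/2]$ and $N\ge CK/\varepsilon^2$. Up to factors polylogarithmic in $K/\beta$, the least $m$ for which every decision process with features in $[0,1]^K$ admits an $(A,\beta,\varepsilon)$-competitive learner is*

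$$\min\left\{\frac1{\beta^2},\ \max\left\{\frac{(K/A)^{1/4}}{\beta},\ \frac{\sqrt{K/A}}{\beta^2\log N}\right\}\right\}.$$

For $A=1$ and $K\le\beta^{-4}$, this gives three regimes.

| Number of demonstrators | Trajectories per demonstrator, up to logarithms |
|---|---|
| $\log N\le\sqrt K$ | $\beta^{-2}$ |
| $\sqrt K\le\log N\le K^{1/4}/\beta$ | $\sqrt K/(\beta^2\log N)$ |
| $\log N\ge K^{1/4}/\beta$ | $K^{1/4}/\beta$ |

When $A=1$ and $K\ge\beta^{-4}$, per-demonstrator averaging is optimal up to logarithms, however large $N$ is.

### 3.3. The Extrapolated Objective

Replace each trajectory's features by a vector $Y\in\{0,1\}^K$, drawing $Y_k\sim\operatorname{Bernoulli}(f_k(\xi))$ independently given $\xi$. A demonstrator is then described by a distribution $P$ on $\{0,1\}^K$ with mean $\theta$. Set

$$n=\left\lceil10\beta^{-2}\log(32K^2/\varepsilon)\right\rceil.$$

If $m>n$, averaging suffices. Otherwise the learner takes four steps.

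**Step 1: A virtual experiment.** Imagine summing a $\operatorname{Poisson}(n)$ number of independent draws from $P$ to obtain $S\in\mathbb Z^K$. For $s\in\{0,\dots,2n-1\}^K$, define

$$H_z(s)=q\big(\#\{k:s_k<n(z_k+\beta/2)\}\big),\qquad h_z(P)=\mathbb E[H_z(S\bmod 2n)].$$

Here $q$ is the polynomial of Lemma 8. It vanishes at zero, lies in $[1-\varepsilon/16,A]$ on $\{1,\dots,K\}$, and has degree at most $T=O(\sqrt{K/A}\log(16/\varepsilon))$. Thus $h_z(P)$ is a surrogate for failing to dominate $P$.

**Step 2: Sparse expansion.** The function $H_z$ is a sum of functions of at most $T$ coordinates each. Its Fourier expansion on $\mathbb Z_{2n}^K$ therefore uses only the set $\Gamma$ of frequencies with at most $T$ nonzero entries. With $\chi_\omega(s)=e^{\pi i\,\omega\cdot s/n}$, the compound Poisson formula gives

$$h_z(P)=\sum_{\omega\in\Gamma}\widehat H_z(\omega)\,\Phi_\omega(P),\qquad \Phi_\omega(P)=\exp\big(-n\,\mathbb E_P[1-\chi_\omega(Y)]\big).\tag{1}$$

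**Step 3: Extrapolation.** Each $\Phi_\omega$ describes an experiment with about $n$ draws. The following lemma estimates it from far fewer, with no dependence on the size of the sample space.

**Lemma 7 (Extrapolation).** *There is a universal $C_0\ge1$ with the following property. Let $n\ge3$, $m\le n$, $L\ge\log n$ and $m^2\ge C_0nL\log^2n$. For every function $u$ from a finite set to the closed complex unit disc, there is a randomized statistic $G$ of $m$ independent draws such that, for every sampling distribution $P$,*

$$\left|\mathbb E_P[G]-e^{-n\mathbb E_P[1-u(Y)]}\right|\le e^{-L},\qquad |G|\le\exp\left(\frac{C_0nL\log^2n}{m}\right).$$

Apply the lemma to each $\chi_\omega$ with $L=\log(16K|\Gamma|/\varepsilon)$. Let $\bar G_\omega$ be the average of the resulting statistic over the $N$ demonstrators.

**Step 4: Policy selection.** Return a policy $\hat\pi$ minimizing $\hat h(\mathbf f(\pi))$, where

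$$\hat h(z)=\operatorname{Re}\sum_{\omega\in\Gamma}\widehat H_z(\omega)\,\bar G_\omega.$$

There are finitely many distinct functions $H_z$, so the minimum is attained.

Ignoring logarithms, $n\approx\beta^{-2}$ and $L\approx\sqrt{K/A}$. Controlling the bias takes $m\gtrsim\sqrt{nL}$, which produces the fourth root. Controlling the variance takes $\log N\gtrsim nL/m$.

## 4. A Hard Imitation Task

The process for Theorem 5 has two blocks of $B=\lfloor(K-1)/2\rfloor$ features. An action is a pair $(y,w)\in\{0,1\}^{2B}\times\{0,1\}$. Its features are $y_1,\dots,y_{2B}$ and a **price**

$$f_0=\tfrac12(1-\bar y+bw),\tag{2}$$

where a bar denotes the average of the $2B$ block coordinates and $b\in[0,1]$ is chosen in §A.3. If $K$ is even, the price is listed twice. Lowering block features raises the price. Demonstrators always play the wasteful choice $w=1$, which leaves the imitator a small budget for improvement.

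A typical demonstrator is unusually good at one random feature in a hidden block. The budget suffices to lower every feature of one block to that level, but not every feature of both. The learner must therefore identify the block.

Three constructions conceal it. Up to logarithms in the exponents, they work as follows:

- A single feature is designed so that its $m$ observations distinguish skilled from unskilled demonstrators with advantage only $\exp(-1/(m\beta^2))$.
- Rare demonstrators with many skills cancel all interactions among fewer than about $\sqrt{K/A}$ features. This multiplies the exponent by $\sqrt{K/A}$.
- Once the remaining difference is below $e^{-2m}$, a small admixture of demonstrators with correlated features removes it exactly.

These demonstrators randomize their actions. Appendix B moves the randomness into the environment.

## 5. Discussion & Future Work

The bounds answer the few-trajectory question of Ziebart et al. in the worst case, up to logarithms and for large $K$. For $A=1$, their averaging proposal is nearly optimal unless the number of demonstrators exceeds $e^{\sqrt K}$. Beyond that point, extrapolation reduces the required repetitions until it reaches a limit that no number of demonstrators can overcome.

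Several questions remain. Our logarithmic factors do not match, and we have not optimized the constants. Step 4 is a nonconvex optimization problem. We also assume known dynamics and compare expectations over a common initial-state distribution, rather than task by task. Structural conditions that permit fewer repetitions with polynomially many demonstrators would be especially useful in practice.

## A. Proofs

### A.1. Single Trajectories

*Proof of Theorem 2.* A demonstrator with $\theta_k\le z_k$ has expected hinge loss at least $\alpha_k(z_k-\theta_k)+1\ge1$. All other demonstrators have nonnegative loss. This proves the inequality.

By linear programming duality, the right side equals the maximum of $\sum_k\mathbb E_{\bar P}[g_k]$ over functions $g_k\ge0$ satisfying

$$\sum_kg_k\le1,\qquad\mathbb E_{\bar P}[g_k\cdot(z_k-f_k)]\ge0\quad\text{for all }k.$$

Take a maximizer and set $g_0=1-\sum_{k\ge1}g_k$. For each $k\ge0$, give weight $\mathbb E_{\bar P}[g_k]$ to a demonstrator whose trajectory distribution is proportional to $g_k\bar P$, omitting zero weights. In a deterministic process, every distribution over feasible trajectories comes from a policy. This population has pooled distribution $\bar P$, and demonstrator $k\ge1$ has $\theta_k\le z_k$. ∎

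### A.2. Upper Bound

**Lemma 8.** *For $1\le A\le K$, there is a polynomial $q$ of degree $O(\sqrt{K/A}\log(16/\varepsilon))$ with $q(0)=0$ and $1-\varepsilon/16\le q(v)\le A$ for $v=1,\dots,K$.*

*Proof.* Let $t=\lceil\pi\sqrt{K/A}\rceil\ge4$. Writing $v=K\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, set

$$F(v)=\left(\frac{\sin t\varphi}{t\sin\varphi}\right)^2.$$

This is a polynomial in $v$ of degree $t-1$, with $F(0)=1$ and $0\le F\le1$ on $[0,K]$.

Let $v\ge1$. If $t\sin\varphi\ge2$, then $F(v)\le1/4$. Otherwise $t\varphi<\pi$ and $\sin(t\varphi/2)\le(t/2)\sin\varphi$, so $F(v)\le\cos^2(t\varphi/2)$. In that case

$$1-F(v)\ge(t\varphi/\pi)^2\ge\frac{t^2v}{\pi^2K}\ge\frac1A.$$

The polynomial $q=A(1-F^{\lceil\log(16/\varepsilon)\rceil})$ satisfies the claim in both cases. ∎

**Lemma 9.** *Let $w=x+iy$ satisfy $0\le x\le2$ and $y^2\le4(x+1/n)$. For every integer $1\le d\le9n$, there is a complex polynomial $R$ of degree at most $d$ such that*

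$$\sup_{p\in[0,1]}|R(p)-e^{-nwp}|\le200\,n\,e^{-d^2/(9n)}.$$

*Proof.* Consider the entire function $F(\varphi)=\exp(-nw\sin^2\varphi)$ on the strip $|\operatorname{Im}\varphi|\le\tau$, where $\tau=d/(9n)\le1$. Write $\sin\varphi=a+ib$, so that $a^2\le3$ and $|b|\le1.2\tau$. Since $2|yab|\le(x+1/n)a^2+4b^2$,

$$\operatorname{Re}\big(-w(a+ib)^2\big)=-xa^2+xb^2+2yab\le a^2/n+6b^2.$$

Hence $|F|\le e^{3+9n\tau^2}$ on the strip. Shifting the contour shows that the coefficients of $F=\sum_jc_je^{2ij\varphi}$ satisfy $|c_j|\le e^{3+9n\tau^2-2|j|\tau}$.

Since $F$ is even, its truncation to $|j|\le d$ is a polynomial of degree at most $d$ in $p=\sin^2\varphi$. The truncation error is at most

$$\frac{2e^{3+9n\tau^2-2d\tau}}{e^{2\tau}-1}\le\frac{e^3}{\tau}e^{-d^2/(9n)}\le200\,n\,e^{-d^2/(9n)}.\qquad∎$$

Bounds of the next type appear in Vinayak et al. (2019). We use the Bernstein–Durrmeyer operator, as do Lee & Kennedy (2026).

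**Lemma 10.** *Let $R$ be a polynomial of degree at most $d\le m'/2$, with $|R|\le2$ on $[0,1]$. Then $R(p)$ has an unbiased estimator from a $\operatorname{Binomial}(m',p)$ observation whose modulus is at most $2(d+1)e^{4d^2/m'}$.*

*Proof.* Let $b_s(p)=\binom{m'}sp^s(1-p)^{m'-s}$, and define

$$(\mathcal Dg)(p)=\sum_{s=0}^{m'}b_s(p)\,(m'+1)\int_0^1b_s(t)g(t)\,dt.$$

By Derriennic (1981), the orthonormal Legendre polynomial on $[0,1]$ of degree $j\le m'$ is an eigenfunction of $\mathcal D$ with eigenvalue $\prod_{i=0}^{j-1}\frac{m'-i}{m'+i+2}$. For $j\le d$, the reciprocal of this eigenvalue is at most

$$\exp\left(\sum_{i=0}^{d-1}\frac{2i+2}{m'/2}\right)\le e^{4d^2/m'}.$$

Thus $R=\mathcal Dg$ for a polynomial $g$ of degree at most $d$ with $\|g\|_2\le2e^{4d^2/m'}$. The $j$th orthonormal Legendre polynomial is bounded by $\sqrt{2j+1}$, so Cauchy–Schwarz gives $\|g\|_\infty\le(d+1)\|g\|_2$.

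On observing $s$, output $(m'+1)\int b_sg$. This is unbiased, and it is bounded by $\|g\|_\infty$ because $(m'+1)b_s$ is a probability density. ∎

*Proof of Lemma 7.* Every value $x+iy$ of $1-u$ satisfies $0\le x\le2$ and $y^2\le2x$. We enclose this region in a polygon with few vertices.

Let $x_j=2^{1-j}$ for $0\le j\le j_*=\lceil\log_2n\rceil+1$, so that $x_{j_*}\le1/n$. Take the points

$$x_j\pm2i\sqrt{x_j}\quad(0\le j\le j_*),\qquad\pm2i\sqrt{x_{j_*}},$$

and call them $w_1,\dots,w_J$, where $J=O(\log n)$. Each satisfies the hypothesis of Lemma 9. Their convex hull contains the region: if $x\in[x_{j+1},x_j]$, then $|y|\le\sqrt{2x_j}=2\sqrt{x_{j+1}}$, and if $x\le x_{j_*}$, then $|y|\le2\sqrt{x_{j_*}}$.

Write $1-u(Y)=\sum_j\lambda_j(Y)w_j$ as a convex combination, and let $p_j=\mathbb E_P[\lambda_j(Y)]$. The target factors as

$$e^{-n\mathbb E_P[1-u(Y)]}=\prod_{j=1}^Je^{-nw_jp_j},$$

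and every factor has modulus at most one.

Since $L\ge\log n$, we can choose an integer $d=O(\sqrt{nL})$ with $200ne^{-d^2/(9n)}\le e^{-L}/(2J)$. Let $m'=\lfloor m/J\rfloor$. For large enough $C_0$, the hypotheses give $m'\ge m/(2J)$ and $d\le m'/2\le9n$. Lemma 9 then provides polynomials $R_j$ approximating the factors to within $e^{-L}/(2J)$.

Form $J$ disjoint groups of $m'$ draws. In group $j$, replace each draw $Y$ by a $\operatorname{Bernoulli}(\lambda_j(Y))$ bit. The group sums are independent $\operatorname{Binomial}(m',p_j)$ variables. Let $G$ be the product of the estimators of $R_j(p_j)$ from Lemma 10.

By independence, $\mathbb E_P[G]=\prod_jR_j(p_j)$. The bias is therefore at most $(1+e^{-L}/(2J))^J-1\le e^{-L}$. Finally, since $nL/m\ge1$,

$$\log|G|\le J\log(2d+2)+\frac{8J^2d^2}{m}=O\!\left(\frac{nL\log^2n}{m}\right).\qquad∎$$

*Proof of Theorem 4.* Put $\ell=\log(K/(\beta\varepsilon))$. Then $n=O(\ell/\beta^2)$ and $\log n=O(\ell)$.

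**Case $m>n$.** Let $\hat\theta$ be a demonstrator's sample mean. Hoeffding's inequality gives

$$\mathbb P(\|\hat\theta-\theta\|_\infty\ge\beta/2)\le2Ke^{-m\beta^2/2}\le\varepsilon/16.$$

So the probability of the event $z+(\beta/2)\mathbf 1\not\preceq\hat\theta$ lies between $\operatorname{err}_0(z)-\varepsilon/16$ and $\operatorname{err}_\beta(z)+\varepsilon/16$.

These events are complements of orthants and have VC dimension $K$. The expected uniform deviation of their empirical frequencies is thus $O(\sqrt{K/N})$ (Vershynin, 2018, Theorem 8.3.23), which is at most $\varepsilon/8$ for large $C$. Minimizing the empirical frequency over $z=\mathbf f(\pi)$ is $(1,\beta,\varepsilon)$-competitive.

**Case $m\le n$.** We use the learner of §3.3. Each $S_k$ is $\operatorname{Poisson}(n\theta_k)$, so Bernstein's inequality gives

$$\mathbb P(\|S-n\theta\|_\infty\ge n\beta/2)\le2Ke^{-n\beta^2/10}\le\frac{\varepsilon}{16K}.$$

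Outside this event, every $S_k<2n$, so reduction modulo $2n$ has no effect. The count defining $H_z$ is then zero if $z+\beta\mathbf 1\preceq\theta$, and positive if $z\not\preceq\theta$. Since $0\le H_z\le A\le K$, the population surrogate $h(z)=\mathbb E_\mu[h_z(P)]$ satisfies

$$\operatorname{err}_0(z)-\varepsilon/8\le h(z)\le A\operatorname{err}_\beta(z)+\varepsilon/16.\tag{3}$$

We have $2n\le|\Gamma|\le(2nK)^T$. Hence $\log n\le L=O(\sqrt{K/A}\,\ell^2)$ and

$$nL\log^2n=O\big(\sqrt{K/A}\,\ell^5/\beta^2\big).$$

For large $C$, we have $m_{\rm eff}>n\ge m$, so the second term attains the maximum in Definition 3. It follows that

$$\frac{C_0nL\log^2n}{m}\le\frac14\min\{m,\log N\}.$$

Thus Lemma 7 applies, its statistics are bounded by $N^{1/4}$, and $L\le\frac14\log N$. For each $\omega$,

$$\mathbb E\left|\bar G_\omega-\mathbb E_\mu[\Phi_\omega(P)]\right|\le e^{-L}+N^{-1/4}\le2e^{-L}.$$

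The bound $|\widehat H_z(\omega)|\le K$ holds for all $z$, so (1) yields

$$\mathbb E\sup_z|\hat h(z)-h(z)|\le2K|\Gamma|e^{-L}=\varepsilon/8.$$

Therefore $\mathbb E[h(\mathbf f(\hat\pi))]\le h(\mathbf f(\pi))+\varepsilon/4$ for every $\pi$. Combining this with (3) completes the proof. ∎

### A.3. Lower Bound

Throughout, $K_0$ is sufficiently large and $c$ is sufficiently small. The constants $c_1,c_2>0$ below are universal and do not depend on $c$.

**Lemma 11.** *Let $a\ge10$, let $T\ge0$ be an integer, and let $x\in\{-1,1\}$. Put $Z=\{aj^2:0\le j\le T\}$. There are probability measures on $Z$ and on $Z\cup\{x\}$ whose moments agree through order $T$, and which give mass at least $1-4/a$ to $0$ and to $x$, respectively.*

*Proof.* For every polynomial $g$ of degree at most $T$, Lagrange interpolation on $Z$ gives

$$g(x)-g(0)=\sum_{j=1}^T\kappa_j\big(g(aj^2)-g(0)\big),\qquad\kappa_j=\frac{x}{aj^2}\prod_{\substack{1\le i\le T\\i\ne j}}\frac{x-ai^2}{aj^2-ai^2}.$$

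We have $|x-ai^2|\le ai^2e^{1/(ai^2)}$ and

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(T!)^2}{(T-j)!\,(T+j)!}\le2.$$

Thus $|\kappa_j|\le2e^{\pi^2/(6a)}/(aj^2)$, and $\sum_j|\kappa_j|\le4/a$.

Let $\sigma=\sum_j\kappa_j(\delta_{aj^2}-\delta_0)$. Its positive and negative parts have equal mass, at most $4/a$. Normalizing $\delta_0+\sigma^+$ and $\delta_x+\sigma^-$ gives the two measures. ∎

Set

$$\Delta=400\beta,\qquad\ell_0=\lceil4\log K\rceil,\qquad W=400\ell_0^2\Delta,\qquad\vartheta(x)=\tfrac12(1+\sin x).$$

The hypothesis of Theorem 5 implies $m\beta^2\log^4K\le c$, so $\Delta\le W\le1$.

Apply Lemma 11 with $a=400$, $T=\ell_0$ and $x=-1$, and rescale by $\Delta$. This gives probability measures $\rho_0$ on $[0,W]$ and $\rho_1$ on $\{-\Delta\}\cup[0,W]$. Their moments agree through order $\ell_0$, and

$$\rho_0(\{0\})\ge0.99,\qquad\rho_1(\{-\Delta\})\ge0.99.$$

**Lemma 12 (Concealing one skill).** *There are probability measures $\lambda_0,\lambda_1$ on $\mathbb R$ such that $\lambda_i$ is a mixture giving weight at least $1-3K^{-4}$ to $\rho_i$, and the laws*

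$$Q_i=\int\operatorname{Bernoulli}(\vartheta(x))^{\otimes m}\,d\lambda_i(x)$$

*satisfy $\|Q_1-Q_0\|_1\le4e^{-r}$ for some $r\ge c_1/(m\beta^2\log^2K)$.*

*Proof.* We use two classical facts.

- *Bernstein's inequality* (Boas, 1954, Chapter 11). If $V\in L^1(\mathbb R)$ has Fourier transform supported in $[-s,s]$, then $\|V^{(j)}\|_1\le s^j\|V\|_1$.
- *Favard's inequality* (DeVore & Lorentz, 1993, Chapter 7). For every integer $r\ge1$ and every $\Omega>0$, a smooth real $2\pi$-periodic function $p$ is uniformly within $2\|p^{(r)}\|_\infty\Omega^{-r}$ of a trigonometric polynomial of degree at most $\Omega$.

Let $\Omega=\ell_0/(2e^2W)$, which is of order $1/(\beta\log K)$. Let $V$ be the de la Vallée Poussin kernel on $\mathbb R$ whose Fourier transform equals one on $[-\Omega,\Omega]$ and vanishes outside $[-2\Omega,2\Omega]$. It is real and satisfies $\|V\|_1\le3$.

Put $\rho=\rho_1-\rho_0$ and $g=\rho*V$. Expand $V(\cdot-x)$ in powers of $x$ through order $\ell_0-1$. The polynomial terms integrate to zero against $\rho$, so the remainder bound gives

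$$\|g\|_1\le\frac{2W^{\ell_0}}{\ell_0!}\|V^{(\ell_0)}\|_1\le6\left(\frac{2e\Omega W}{\ell_0}\right)^{\ell_0}\le6K^{-4}.$$

Also $\int g=0$. Let $\lambda_0$ and $\lambda_1$ be the normalizations of $\rho_0+g^+dx$ and $\rho_1+g^-dx$. They have the claimed mixture form. Their difference is proportional to $\rho-\rho*V$, so it annihilates every trigonometric polynomial of degree at most $\Omega$.

For a test $\psi:\{0,1\}^m\to[-1,1]$, let $p(x)$ be its expectation under $\operatorname{Bernoulli}(\vartheta(x))^{\otimes m}$. This is an entire periodic function. Since $\vartheta(x)=\sin^2(x/2+\pi/4)$,

$$|p(x+iy)|\le\big(|\vartheta(x+iy)|+|1-\vartheta(x+iy)|\big)^m=(\cosh y)^m\le e^{my^2/2}.$$

Cauchy's estimate with radius $\sqrt{r/m}$ gives $\|p^{(r)}\|_\infty\le(erm)^{r/2}$ on the real line. Favard's inequality then yields

$$\left|\int p\,d(\lambda_1-\lambda_0)\right|\le4\left(\frac{erm}{\Omega^2}\right)^{r/2}.$$

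Take $r=\lfloor\Omega^2/(e^3m)\rfloor$, which is at least one for small $c$, and maximize over $\psi$. ∎

**Lemma 13 (Exact correction).** *Let $\mathcal Y$ be finite, and let $D$ be a permutation-invariant signed measure on $\mathcal Y^m$. Then $D=\int P^{\otimes m}d\sigma(P)$ for a finitely supported signed measure $\sigma$ on distributions over $\mathcal Y$, with $\|\sigma\|_1\le(2e)^m\|D\|_1$.*

*Proof.* By the polarization identity, the symmetrization of $\delta_{y_1}\otimes\dots\otimes\delta_{y_m}$ equals

$$\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}|I|^mP_I^{\otimes m},$$

where $P_I$ is the empirical distribution of $(y_i)_{i\in I}$. The absolute coefficients sum to at most $2^mm^m/m!\le(2e)^m$. Sum these identities with weights $D(y_1,\dots,y_m)$. ∎

*Proof of Theorem 5.* Let

$$u=\tfrac12\sin\Delta\ge\Delta/4=100\beta,\qquad M=\int\vartheta\,d\rho_0\in[\tfrac12,1].$$

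Use the process of §4 with $b=M-\frac12+0.54u\in[0,1]$.

**The populations.** Let $\eta=1/(1000A)$, $a=\lceil4/\eta\rceil$ and $T=\lfloor\sqrt{B/a}\rfloor$, so that $T+1\ge c_2\sqrt{K/A}$. Lemma 11 with $x=1$ gives distributions $\nu_0,\nu_1$ on $\{0,\dots,B\}$. Their moments agree through order $T$, and $\nu_i(\{i\})\ge1-\eta$.

To generate a block of *type $i$*, draw $v\sim\nu_i$ and mark a uniformly random set of $v$ coordinates. Independently draw $x_k\sim\lambda_1$ at marked coordinates and $x_k\sim\lambda_0$ at the others. Set $\theta_k=\vartheta(x_k)$.

In population $\mu_j$, for $j\in\{1,2\}$, block $j$ has type 1 and the other block independently has type 0. The demonstrator plays $w=1$ and independent bits $y_k\sim\operatorname{Bernoulli}(\theta_k)$.

**Indistinguishability.** The $m$ observations of a type $i$ block have law

$$R_i=\sum_{I\subseteq[B]}\mathbb P_i(\text{all of }I\text{ is marked})\ \bigotimes_{k\in I}(Q_1-Q_0)\ \bigotimes_{k\notin I}Q_0.$$

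Given $v$, the probability that all of $I$ is marked is $\binom v{|I|}/\binom B{|I|}$, a polynomial in $v$ of degree $|I|$. All terms with $|I|\le T$ therefore cancel in $R_1-R_0$.

Lemma 12 and the hypothesis on $m_{\rm eff}$ give

$$r\ge\frac{c_1}{c}\log^2K\cdot\max\left\{1,\sqrt{A/K}\min\{m,\log N\}\right\}.\tag{4}$$

In particular, $r\ge2\log(8K)$, and so

$$\|R_1-R_0\|_1\le\sum_{j>T}(4Ke^{-r})^j\le e^{-r(T+1)/2}.$$

One demonstrator's data have law $D_1=R_1\otimes R_0$ under $\mu_1$ and $D_2=R_0\otimes R_1$ under $\mu_2$. By (4) and $T+1\ge\max\{1,c_2\sqrt{K/A}\}$, a small enough $c$ ensures

$$\|D_1-D_2\|_1\le2e^{-r(T+1)/2}\le K^{-2}e^{-2\min\{m,\log N\}}.$$

If $\log N<m$, the full datasets are within total variation distance $N\|D_1-D_2\|_1\le K^{-2}$.

If $\log N\ge m$, Lemma 13 gives $D_1-D_2=\int P^{\otimes m}d\sigma(P)$ with $\|\sigma\|_1\le K^{-2}$, because $2e<e^2$. The measure $\sigma$ has total mass zero. Identify each $P$ with the policy that plays $y\sim P$ and $w=1$. Replace the populations by the normalizations of $\mu_1+\sigma^-$ and $\mu_2+\sigma^+$. Their data distributions are now identical, and the added demonstrators have probability at most $K^{-2}$.

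**Regular demonstrators.** Call a demonstrator *regular* if:

- it was not added by the correction;
- its type 1 block has exactly one mark and its type 0 block has none;
- every $x_k$ came from the $\rho_i$ component of its mixture;
- $|\bar\theta-M|\le u/100$.

Condition on the first three properties and on the marked index. The block coordinates of $\theta$ are then independent and lie in an interval of length $u+W/2\le801\ell_0^2u$. All but one have mean $M$, so $|\mathbb E\bar\theta-M|\le u/200$ for $K\ge K_0$. By Hoeffding's inequality, the fourth property fails with probability at most $2\exp(-c'K/\ell_0^4)\le K^{-2}$, where $c'>0$ is universal.

Since $\eta\ge1/(1000K)$, a demonstrator is irregular with probability at most

$$2\eta+3K^{-3}+2K^{-2}\le3\eta.$$

By (2), the expected price $\theta_0$ of a regular demonstrator satisfies

$$\tfrac12+0.53u\le2\theta_0\le\tfrac12+0.55u.\tag{5}$$

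**Claim 1.** For $\mu_j$, play $w=0$ with means $z_k=\frac12-u-\beta$ on block $j$ and $z_k=\frac12-\beta$ on the other block. A regular demonstrator has $\theta_k\ge\frac12-u$ on block $j$ and $\theta_k\ge\frac12$ on the other block. Moreover, by (5) and $\beta\le u/100$,

$$2(z_0+\beta)=\tfrac12+\tfrac u2+3\beta\le2\theta_0.$$

This policy dominates every regular demonstrator by margin $\beta$. Thus $\operatorname{err}_\beta\le3\eta\le1/(100A)$.

**Claim 2.** Let $z$ be the feature vector of any policy. Then $2z_0\ge1-\bar z$. Draw a demonstrator from $(\mu_1+\mu_2)/2$ and consider three cases.

- Suppose $\bar z<\frac12-0.55u$. By (5), the policy dominates no regular demonstrator.
- Suppose $z_k>\frac12$ for some block coordinate. The policy fails with probability at least $0.98$, since $x_k\in\{0,-\Delta\}$ with at least that probability.
- Otherwise, Markov's inequality applied to $\frac12-z_k$ shows that at most 55% of the block coordinates have $z_k\le\frac12-u$. With probability at least $0.98$, the type 1 block has exactly one mark and its coordinate has $\theta_k=\frac12-u$. Given this event, the marked index is uniform over all $2B$ coordinates. The policy therefore fails with probability at least $0.98\times0.45>0.4$.

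**Claim 3.** The two data distributions share mass at least $1-K^{-2}$. By Claim 2, the two errors of any output policy sum to at least $0.8$. The learner's two expected errors thus sum to at least $0.8(1-K^{-2})\ge2/3$. ∎

*Proof of Corollary 6.* For any $x>0$, the inequality $m_{\rm eff}\ge x$ is equivalent to

$$m\ge\min\left\{x,\ \max\left\{(K/A)^{1/4}\sqrt x,\ \frac{x\sqrt{K/A}}{\log N}\right\}\right\}.$$

Apply this with the thresholds of Theorems 4 and 5. The latter excludes a competitive learner because $1/100+\varepsilon<1/3$. ∎

## B. Deterministic Demonstrators

Claims 1–3 of Theorem 5 also hold when every demonstrator is deterministic and the randomness in its trajectories comes from the environment.

Add an initial state $U$, uniform on $[0,1)$, that does not affect the features. Partition $[0,1)$ into $H$ equal intervals. A demonstrator with action distribution $P$ is assigned independent uniform offsets $O_1,\dots,O_H$, which are fixed as part of its policy. When $U$ lies in interval $i$, it plays the quantile of $P$, under a fixed ordering of actions, at the fractional part of $HU+O_i$.

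This policy is deterministic and has action distribution exactly $P$, so Claims 1 and 2 are unchanged. If a demonstrator's $m$ initial states lie in distinct intervals, then its actions are independent draws from $P$ and are independent of those states. The dataset is therefore within total variation distance $Nm^2/H$ of the original dataset augmented with uninformative states. For large $H$, the two expected errors still sum to at least

$$0.8\,(1-K^{-2}-2Nm^2/H)\ge2/3,$$

which proves Claim 3. We do not claim exact equality of the two data distributions in this variant.
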